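# How Many Mixture Components Does Belief-Aware Inventory Control Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief-aware inventory control plans against a mixture of $K$ components, each of which makes demands independent over time. Real demand need not have this form. We show that the worst-case price of this misspecification is governed by one number: the mutual information $J$ between the demands in a random set of periods and those in its complement.

The main tool is a structure theorem for arbitrary laws on finite product sets. Some latent variable carries at most $2J$ nats about the path and leaves total correlation at most $3J$, and for no latent variable do these two quantities sum to less than $J$. The bounds depend on neither the horizon $H$ nor the alphabet.

We apply this to fixed-cost inventory control with bounded demand and stock, assuming that the conditional probability of positive demand is bounded below. The mixture's factors range over a convex class that contains the true one-step forecasts and obeys the same lower bound. An exactly optimal policy for the population maximum-likelihood mixture then has regret $O\big(\sqrt{H(J+1)}+H(J+1)/\log K\big)$. In a system with two demand levels, this order (capped at $H$) cannot be improved by any method of choosing the mixture, for $1\le J\le H$ and $2\le K\le 2^{H/4-7}$.

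## 1 Introduction

Multi-horizon forecasters often output a mixture whose components treat future periods as independent [1, 2]. This suits inventory control, because the posterior over components summarizes the demand history, as in Bayesian and hidden-regime models [3, 4]. Beck and Pham [1] train such mixtures by maximum likelihood and plan over the resulting beliefs. In their experiments one component performs badly, while ten give most of the gain. Their theory takes the mixture to be the true law and leaves misspecification open. This raises a basic design question. If demand has arbitrary dependence, how many components are needed for good decisions, and is likelihood the right way to choose them?

Existing theory does not settle this. Wyner's common information and its relaxation [5, 6] describe the best latent variable through an optimization problem. The learning algorithms of [7, 8] assume that the data come from a mixture. Conditioning lemmas [9, 10] and Eldan's decomposition [11] control low-order correlations. The closest result is Austin's theorem [12]: a law with small dual total correlation is a mixture of laws that are close to products in a transportation metric. Its error, summed over coordinates, grows like $H^{2/3}$, and its couplings need not respect the order in which demand is observed.

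We make three contributions:

**(1)** A *dimension-free structure theorem*. For every law on a finite product set, the mutual information across a random split determines, within a factor of five, the least sum of latent information and residual dependence. On finite alphabets this strengthens Austin's approximation from transportation distance to relative entropy and improves its exponent from $1/3$ to $1/2$, at the price of a factor two in the information bound. We know of no earlier bound of this kind that is independent of the number of coordinates.

**(2)** A *regret bound under misspecification* for the policy of a likelihood-trained mixture. It holds for every demand law satisfying Assumption 1 below.

**(3)** A *matching lower bound* in a system with two demand levels. It applies to every training method, including decision-focused training in the sense of [13], and shows that maximum likelihood is minimax optimal there up to constants.

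## 2 Problem Statement: Fixed Cost Inventory Control under Dependent Demand

We use the single-product model of [1]. The demand path $X=(X_1,\dots,X_H)\in\{0,\dots,D\}^H$ has law $P$. Integers $I_{\min}\le0\le I_{\max}$ and an initial inventory $I_1\le I_{\max}$ are given. Having seen $X_{<t}$, the controller raises inventory to an integer level $y_t$ with $\max(I_t,I_{\min})\le y_t\le I_{\max}$. Then $I_{t+1}=y_t-X_t$, and period $t$ costs

$$c_t=c_{\text{setup}}\mathbf 1\{y_t>I_t\}+c_{\text{hold}}[y_t-X_t]^++c_{\text{backlog}}[X_t-y_t]^+. \tag{1}$$

A policy $\pi$ maps demand histories to feasible levels, and $C^\pi=\sum_tc_t$ is its total cost. The regret of a forecast $M$ is

$$\operatorname{Reg}(P,M)=\max_{\pi\in\arg\min_{\pi'}\mathbb E_MC^{\pi'}}\mathbb E_PC^\pi-\min_\pi\mathbb E_PC^\pi. \tag{2}$$

Thus the forecast is issued once and updated by Bayes' rule, and the benchmark knows $P$.

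**Assumption 1.** There are $p>0$ and a compact convex set $\mathcal Q$ of laws on $\{0,\dots,D\}$ such that $\nu(0)\le1-p$ for all $\nu\in\mathcal Q$. Every conditional law $P(X_t=\cdot\mid X_{<t})$ belongs to $\mathcal Q$.

No stationarity, Markov property or latent structure is assumed. Two constants describe the system:

$$B=c_{\text{setup}}+\max\{c_{\text{hold}}I_{\max},\,c_{\text{backlog}}(D-I_{\min})\},\qquad \Gamma=B+c_{\text{setup}}+\frac{c_{\text{hold}}(I_{\max}-I_{\min})^2}{p}. \tag{3}$$

Every one-period cost lies in $[0,B]$.

## 3 Belief-Aware Inventory Control with Misspecified Mixtures

### 3.1 Mixture Forecasts and Likelihood Training

Let $\mathcal M_K$ be the set of laws

$$M(x)=\sum_{k=1}^Kw_k\prod_{t=1}^H\nu_{k,t}(x_t),\qquad \nu_{k,t}\in\mathcal Q, \tag{4}$$

where $w$ is a probability vector. We call $M\in\mathcal M_K$ a *$\delta$-maximum-likelihood mixture* if

$$\mathrm{KL}(P\|M)\le\inf_{M'\in\mathcal M_K}\mathrm{KL}(P\|M')+\delta .$$

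The slack $\delta$ covers finite data, imperfect optimization, and any restriction of the factors to a parametric subset of $\mathcal Q$.

### 3.2 Split Information

Logarithms are natural unless marked. We write $\operatorname{Ent}$ for entropy and $\operatorname{MI}$ for mutual information. The conditional total correlation

$$\operatorname{TC}(X\mid Y)=\sum_t\operatorname{Ent}(X_t\mid Y)-\operatorname{Ent}(X\mid Y)$$

is the mean relative entropy between the law of $X$ given $Y$ and the product of its marginals.

Assign each period to a set $A$ or its complement $\bar A$ by fair coins, independently of $X$. We call these sets the two halves. Define

$$\iota_A(x)=\log\frac{P(x)}{P(x_A)P(x_{\bar A})},\qquad J=J(P)=\mathbb E\,\iota_A(X),\qquad \tau(u)=\Pr\{\iota_A(X)>u\}, \tag{5}$$

where $P(x_A)$ is a marginal probability. The *split information* $J$ is the average of $\operatorname{MI}(X_A;X_{\bar A})$ over $A$. It is a variant of neural complexity [14] and one of the intricacies studied in [15].

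It also has a forecasting interpretation. Let $O_t$ be the set of periods before $t$ in the half that does not contain $t$. Lemma 1 shows that

$$J=\sum_t\mathbb E_A\big[\operatorname{Ent}(X_t\mid X_{O_t})-\operatorname{Ent}(X_t\mid X_{<t})\big]. \tag{6}$$

So $J$ is the extra log-loss of an ideal forecaster when each past observation is hidden with probability one half.

### 3.3 Mixture Components via Cross-Forecasting

Given $A$, call a path $z$ a *scenario* if $P(z_A)P(z_{\bar A})>0$. Attach to it the product law

$$Q_z(x)=\prod_tP(X_t=x_t\mid X_{O_t}=z_{O_t}). \tag{7}$$

This component forecasts each half from the scenario's earlier values in the other half. To match a scenario $Z$ to the true path, resample both halves independently, each given the other:

$$W(z\mid x)=P(X_A=z_A\mid X_{\bar A}=x_{\bar A})\;P(X_{\bar A}=z_{\bar A}\mid X_A=x_A). \tag{8}$$

The copy $Z_A$ predicts $X_{\bar A}$ exactly as well as $X_A$ does, yet it reveals only $\operatorname{MI}(X_A;X_{\bar A})$ nats about $X$. Conditioning on a block of coordinates at this price is Austin's idea [12]. He gives up on approximating the block itself, so it must be small. Here the two copies cover each other's blocks, and no coordinate is given up.

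### 3.4 Theoretical Guarantees

The first theorem does not need Assumption 1.

**Theorem 1** (Dimension-Free Structure)**.** *Let $X$ have any law on a finite product set, with split information $J$.*

*(a) Every finitely valued $Y$ defined jointly with $X$ satisfies $\operatorname{MI}(X;Y)+\operatorname{TC}(X\mid Y)\ge J$.*

*(b) Some such $Y$ satisfies $\operatorname{MI}(X;Y)\le2J$ and $\operatorname{TC}(X\mid Y)\le3J$.*

*(c) Some function $N$ of $X$ satisfies $\operatorname{Ent}(N)+\operatorname{TC}(X\mid N)\le5J+2\log(J+1)+5$.*

In terms of likelihood, every mixture $M$ of $K$ products has $\mathrm{KL}(P\|M)\ge J-\log K$. Conversely, some mixture whose weights have entropy $O(J+1)$ has $\mathrm{KL}(P\|M)=O(J+1)$ (Appendix A.1).

For comparison, let $\mathrm{DTC}=\operatorname{Ent}(X)-\sum_t\operatorname{Ent}(X_t\mid X_{-t})$ be the dual total correlation. Austin [12, Theorem A], who also treats general alphabets, finds a latent variable with information at most $\mathrm{DTC}$. Its conditional laws are on average within $2(\mathrm{DTC}/H)^{1/3}$ of products, in the transportation distance for the normalized Hamming metric. Part (b) and Marton's inequality [16] give distance at most $\sqrt{3J/(2H)}$. Moreover $J\le\mathrm{DTC}$ always, and the ratio $\mathrm{DTC}/J$ can be of order $H$ (Section 4.2).

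**Theorem 2** (Regret of Likelihood Training)**.** *Under Assumption 1, let $M\in\mathcal M_K$ be a $\delta$-maximum-likelihood mixture. For every $u\ge0$,*

$$\operatorname{Reg}(P,M)\le\Gamma\sqrt{10H(J+1+\delta)}+2BH\,\tau(u)+5\Gamma H\left(\frac{e^{2u}\log(D+1)}{K}\right)^{1/3}. \tag{9}$$

*In particular, for $K\ge2$,*

$$\operatorname{Reg}(P,M)\le\Gamma\sqrt{10H(J+1+\delta)}+\Gamma H\,\frac{8(J+1)+12\log^{1/3}(D+1)}{\log K}. \tag{10}$$

The forecast does not depend on the cost parameters, so the bound holds for all of them at once.

**Theorem 3** (Lower Bound for Every Training Method)**.** *Take $c_{\text{hold}}=c_{\text{backlog}}=1$, any $c_{\text{setup}}\ge0$, an integer $D>c_{\text{setup}}+2$, $I_1=I_{\min}=0$ and $I_{\max}=D$. Let $\mathcal Q$ consist of all laws on $\{D-1,D\}$. If $1\le J_0\le H$ and $2\le K\le2^{H/4-7}$, there is a law $P$ satisfying Assumption 1 with $J(P)\le J_0$ such that every $M\in\mathcal M_K$ has*

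$$\operatorname{Reg}(P,M)\ge\frac1{64}\max\left\{\sqrt{HJ_0},\ \min\Big(H,\frac{HJ_0}{66\log K}\Big)\right\}.$$

For this system and this parameter range, Theorems 2 and 3 give

$$\sup_{P:\,J(P)\le J_0}\ \inf_{M\in\mathcal M_K}\frac{\operatorname{Reg}(P,M)}H=\Theta\left(\min\Big\{1,\ \sqrt{\frac{J_0}H}+\frac{J_0}{\log K}\Big\}\right), \tag{11}$$

and maximum likelihood attains this order. The constants depend only on the system.

The required mixture size therefore has two regimes. Let the target regret per period be a small number $\varepsilon$.

- If $\varepsilon$ exceeds a large constant times $\sqrt{J_0/H}$, then $\log K=\Theta(J_0/\varepsilon)$ is necessary and sufficient, whatever the horizon.
- If $\varepsilon<\frac1{64}\sqrt{J_0/H}$ and $H\ge32$, then more than $2^{H/4-7}$ components are necessary.

All three theorems are proved in Appendix B.

## 4 Examples

### 4.1 Demand for Which Polynomially Many Components Suffice

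Suppose that for every $A$, some variable $S$ with at most $R$ values makes $X_A$ and $X_{\bar A}$ conditionally independent. Apply Jensen's inequality to $P(x_A\mid x_{\bar A})=\sum_sP(s\mid x_{\bar A})P(x_A\mid s)$. For each $A$ this gives

$$\mathbb E\,e^{\iota_A(X)}\le\sum_{s,x_A}P(x_A\mid s)P(s\mid x_A)\le R .$$

Hence $J\le\log R$ and $\tau(u)\le Re^{-u}$. Under Assumption 1, taking $u=\log(R\sqrt H)$ in (9) shows that

$$K\ge R^2H^{5/2}\log(D+1)\quad\Longrightarrow\quad\operatorname{Reg}(P,M)\le\Gamma\sqrt{10H(\log R+1+\delta)}+7\Gamma\sqrt H .$$

**Regimes with a constrained season total.** Let $P(x)\propto\sum_{j\le K_0}\phi(j,\sum_tx_t)\prod_t\mu_{j,t}(x_t)$ for arbitrary $\phi\ge0$ and arbitrary laws $\mu_{j,t}$. Then $S=(j,\sum_{t\in A}X_t)$ gives $R=K_0(HD+1)$. This class includes the uniform law on paths in $\{1,2\}^H$ with total $3H/2$, for even $H$. An exact mixture for that law needs $\binom H{H/2}$ components, because a product law with a constant total is a point mass.

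**Exchangeable demand.** If $P$ is invariant under permutations of the periods, the histogram of $X_A$ gives $R=(H+1)^D$. The law need not extend to an infinite exchangeable sequence.

### 4.2 Limits of Mixture Forecasts

**Both bounds in Theorem 1(b) have the right order.** If all $X_t$ equal one fair bit, then $J\le\log2$ and $\operatorname{TC}(X\mid Y)=(H-1)(\log2-\operatorname{MI}(X;Y))$. A bounded residual thus requires almost $\log2$ nats of information.

If $X$ is uniform on bit strings of even parity, then $J\le\log2$, while $\mathrm{DTC}=(H-1)\log2$. Any $H-1$ coordinates are independent, so $\sum_t\operatorname{MI}(X_t;Y)\le\frac H{H-1}\operatorname{MI}(X;Y)$. Hence $\operatorname{TC}(X\mid Y)\ge\log2-\operatorname{MI}(X;Y)/(H-1)$, and bounded information leaves a residual of almost $\log2$.

**Markov demand.** For a stationary Markov chain, $t-1\notin O_t$ with probability one half, so (6) gives $J\ge\frac{H-2}2\operatorname{MI}(X_2;X_3\mid X_1)$. When this conditional information is positive, mixtures with $e^{o(H)}$ components have excess log-loss linear in $H$.

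## 5 Conclusion and Future Work

Split information characterizes, up to a universal factor, the combined cost in latent information and residual dependence of describing a law by products. Under Assumption 1 it bounds the regret of belief-aware control, and in the system of Theorem 3 no training objective improves on the worst-case order attained by likelihood.

The results concern approximation and decision quality. They give no running time for fitting the mixture or solving its dynamic program, and they do not cover issuing a new forecast every period. Open problems include a rolling-horizon analogue of (11), products whose demand can stop entirely, and the best constants in Theorem 1.

## References

[1] M. Beck and A.-D. Pham. Belief-aware inventory control with deep mixture models. *NeurIPS Workshop MLxOR*, 2025.

[2] K. G. Olivares, O. N. Meetei, R. Ma, R. Reddy, M. Cao, and L. Dicker. Probabilistic hierarchical forecasting with deep Poisson mixtures. *International Journal of Forecasting*, 40(2), 2024.

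[3] H. Scarf. Bayes solutions of the statistical inventory problem. *Annals of Mathematical Statistics*, 30(2), 1959.

[4] S. S. Malladi, A. L. Erera, and C. C. White III. Inventory control with modulated demand and a partially observed modulation process. arXiv:1803.06742, 2018.

[5] A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2), 1975.

[6] M. Gastpar and E. Sula. Relaxed Wyner's common information. *IEEE Information Theory Workshop*, 2019.

[7] J. Feldman, R. O'Donnell, and R. A. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing*, 37(5), 2008.

[8] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019.

[9] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4), 2008.

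[10] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[11] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

[12] T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 56(3), 2020.

[13] A. N. Elmachtoub and P. Grigas. Smart "predict, then optimize". *Management Science*, 68(1), 2022.

[14] G. Tononi, O. Sporns, and G. M. Edelman. A measure for brain complexity: relating functional segregation and integration in the nervous system. *PNAS*, 91(11), 1994.

[15] J. Buzzi and L. Zambotti. Mean mutual information and symmetry breaking for finite random fields. *Annales de l'IHP Probabilités et Statistiques*, 48(2), 2012.

[16] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3), 1986.

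[17] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11), 2018.

[18] C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Transactions on Information Theory*, 67(5), 2021.

[19] N. Merhav and M. Feder. Universal prediction. *IEEE Transactions on Information Theory*, 44(6), 1998.

[20] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

[21] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

## A Supplementary Material and Technical Details

### A.1 Likelihood and Total Correlation

We record three standard facts.

First, a label $N$ defines the mixture $\sum_n\Pr(N=n)\prod_t\Pr(X_t=x_t\mid N=n)$. By convexity, the relative entropy of $P$ with respect to this mixture is at most $\operatorname{TC}(X\mid N)$. Conversely, let $M=\sum_{k\le K}w_kM_k$ be a mixture of products with $\mathrm{KL}(P\|M)<\infty$. Given $X\sim P$, draw $N$ from the posterior $w_kM_k(X)/M(X)$. The chain rule gives

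$$\mathrm{KL}(P\|M)=\mathrm{KL}(P_N\|w)+\sum_k\Pr(N=k)\,\mathrm{KL}(P_{X\mid N=k}\|M_k)\ge\operatorname{TC}(X\mid N).$$

By Theorem 1(a), this is at least $J-\log K$.

Second, $J\le\mathrm{DTC}$. Indeed,
$$\operatorname{MI}(X_A;X_{\bar A})=\operatorname{Ent}(X)-\operatorname{Ent}(X_A\mid X_{\bar A})-\operatorname{Ent}(X_{\bar A}\mid X_A),$$
and $\operatorname{Ent}(X_A\mid X_{\bar A})\ge\sum_{t\in A}\operatorname{Ent}(X_t\mid X_{-t})$, with the same bound for $\bar A$.

Third, $\log^+y\le y/e$, so every nonnegative function $F$ with $\sum_xF(x)\le1$ satisfies

$$\mathbb E_P\log^+(F/P)\le1/e. \tag{12}$$

### A.2 Cross-Forecast Labelling

The following construction is used only in the analysis. Its selection step is the exponential race of Li and El Gamal [17].

**Algorithm 1** Cross-Forecast Labelling

1. Draw $A$ uniformly, and put $\rho(z)=P(z_A)P(z_{\bar A})$.
2. Draw an independent standard exponential variable $E_z$ for each scenario $z$.
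3. List the scenarios in increasing order of $E_z/\rho(z)$. Let $Q^{(n)}$ be the component (7) of the $n$th scenario.
4. Given $X$, let $Z$ minimize $E_z/W(z\mid X)$, and let $N$ be the position of $Z$ in the list.

The randomness $\omega=(A,(E_z))$ is independent of $X$. For fixed $\omega$, the components are fixed and $N$ is a function of $X$.

## B Theoretical Analysis and Proofs

Two lemmas on the construction yield Theorem 1. Two further lemmas, on the policy and on the likelihood fit, yield Theorem 2. The lower bound comes last.

### B.1 Properties of Cross-Forecasting

**Accuracy and information.** Given $(A,X)$, let $Z$ have law $W(\cdot\mid X)$. Put $r=W(Z\mid X)/\rho(Z)$.

**Lemma 1** (Cross-Forecast Identities)**.** *Identity (6) holds, and*

$$\mathbb E\log\frac{P(X)}{Q_Z(X)}=J,\qquad\mathbb E\log r=2J,\qquad\Pr\{r>e^{2u}\}\le2\tau(u).$$

*Proof.* Let $O'_t$ be the set of periods before $t$ in the same half as $t$. For each $A$, the chain rule gives

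$$\sum_t\operatorname{Ent}(X_t\mid X_{O'_t})=\operatorname{Ent}(X_A)+\operatorname{Ent}(X_{\bar A}).$$

Moving $t$ to the other half preserves the law of $A$ and exchanges $O_t$ with $O'_t$. Therefore

$$\sum_t\mathbb E_A\operatorname{Ent}(X_t\mid X_{O_t})=\operatorname{Ent}(X)+J, \tag{13}$$

which is (6).

Fix $A$. By (8), both hybrid paths $(Z_A,X_{\bar A})$ and $(X_A,Z_{\bar A})$ have law $P$. Since $t$ and $O_t$ lie in different halves, $(Z_{O_t},X_t)$ has the law of $(X_{O_t},X_t)$. Thus $\mathbb E[-\log Q_Z(X)\mid A]=\sum_t\operatorname{Ent}(X_t\mid X_{O_t})$, and (13) gives the first displayed claim.

Finally, $\log r=\iota_A(Z_A,X_{\bar A})+\iota_A(X_A,Z_{\bar A})$. Each summand is distributed as $\iota_A(X)$, which gives the other two claims. ∎

**Position of the selected scenario.** The next argument follows the Poisson matching lemma [18].

**Lemma 2** (Small Labels)**.** *In Algorithm 1, for all $u\ge0$ and integers $L\ge1$,*

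$$\mathbb E\log\frac{P(X)}{Q^{(N)}(X)}=J,\qquad\mathbb E\log N\le2J+\log2,\qquad\Pr\{N>L\}\le2\tau(u)+\frac{e^{2u}}L.$$

*Proof.* Condition on $(A,X)$ and let $T=\min_zE_z/W(z\mid X)$. The minimizer $Z$ has law $W(\cdot\mid X)$, and $T$ is a standard exponential variable independent of $Z$. The first claim follows from Lemma 1.

Given also $(Z,T)$, each $E_z$ with $z\ne Z$ equals $TW(z\mid X)$ plus a standard exponential variable. Scenario $z$ precedes $Z$ in the list only if $E_z<\rho(z)Tr$, which has probability at most $\rho(z)Tr$. Summing over $z$ and averaging over $T$ gives

$$\mathbb E[N-1\mid A,X,Z]\le r. \tag{14}$$

Since $\mathbb E[1/r]\le1$, Jensen's inequality yields

$$\mathbb E\log N\le\mathbb E\log r+\mathbb E\log(1+1/r)\le2J+\log2 .$$

For the last claim, apply Markov's inequality to (14) on the event $r\le e^{2u}$, and use Lemma 1 for the complement. ∎

### B.2 Proof of Theorem 1

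**(a)** For every $A$,

$$\operatorname{MI}(X_A;X_{\bar A})\le\operatorname{MI}(X_A;Y)+\operatorname{MI}(X_A;X_{\bar A}\mid Y)\le\operatorname{MI}(X;Y)+\operatorname{TC}(X\mid Y).$$

Average over $A$.

**(b)** For any $Y$,

$$\operatorname{TC}(X\mid Y)=\sum_t\operatorname{Ent}(X_t\mid Y)-\operatorname{Ent}(X)+\operatorname{MI}(X;Y). \tag{15}$$

Take $Y=(A,Z)$. Since $A$ is independent of $X$,

$$\operatorname{MI}(X;Y)=\mathbb E\log r-\mathbb E_A\mathrm{KL}(P_{Z\mid A}\|\rho)\le2J.$$

Entropy is at most cross-entropy, so $\sum_t\operatorname{Ent}(X_t\mid Y)\le\mathbb E[-\log Q_Z(X)]=\operatorname{Ent}(X)+J$. Now (15) gives $\operatorname{TC}(X\mid Y)\le3J$.

**(c)** Fix $\omega$ in Algorithm 1, and use a subscript for quantities conditional on it. By (15) and the cross-entropy bound,

$$\operatorname{Ent}_\omega(N)+\operatorname{TC}_\omega(X\mid N)\le2\operatorname{Ent}_\omega(N)+\mathbb E_\omega\log\frac{P(X)}{Q^{(N)}(X)}. \tag{16}$$

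Put $a=2J+1$. Since $\sum_nn^{-1-1/a}\le1+a$, another cross-entropy bound gives

$$\operatorname{Ent}_\omega(N)\le(1+1/a)\,\mathbb E_\omega\log N+\log(1+a).$$

By Lemma 2, the average of this over $\omega$ is at most $2J+1+2\log2+\log(J+1)$. The right side of (16) therefore has average at most $5J+2\log(J+1)+2+4\log2$. As $2+4\log2<5$, some $\omega$ gives the required function. ∎

### B.3 Stability of the Policy and of the Likelihood Fit

**Regret from log-loss.** For decisions without a state, bounds of order $\sqrt{H\cdot\mathrm{KL}}$ are classical [19]. Here one observation can change the cost-to-go by order $H$. This change largely cancels when two policies are compared on the same demand path.

**Lemma 3** (Misspecification Bound)**.** *Let $M\in\mathcal M_K$ be positive on the support of $P$. Let $g$ map paths to $[0,1]$, and suppose $\mathbb E_P[g\log^+(P/M)]\le\kappa$. Then*

$$\operatorname{Reg}(P,M)\le\Gamma\sqrt{2H(\kappa+1/e)}+BH\,\mathbb E_P[1-g].$$

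*Proof.* For a history of positive $M$-probability, let $V_t(I)$ be the optimal cost-to-go under $M$ from inventory $I$, with $V_{H+1}=0$.

**Step 1: Bounded relative values.** We show that $V_t(I)-V_t(I')\le\Gamma-B$ for all $I,I'\le I_{\max}$. Let $y'_s$ be the levels of an optimal continuation from $I'$. Starting from $I$, use the feasible levels $y_s=\max(I_s,y'_s)$.

While $I_s>y'_s$, this policy places no order and pays at most $c_{\text{hold}}(I_{\max}-I_{\min})$ extra per period. At most $I_{\max}-I_{\min}$ of these periods have positive demand. Every predictive law of $M$ lies in $\mathcal Q$, by convexity, so the expected number of these periods is at most $(I_{\max}-I_{\min})/p$.

In the first period with $I_s\le y'_s$, the policy pays at most $c_{\text{setup}}$ extra. The two trajectories then coincide. This proves the claim.

**Step 2: An exponential moment.** Let $\pi$ be optimal for $M$ and $\pi'$ optimal for $P$. Mark the costs and inventories of $\pi'$ with primes. Then $G=C^\pi-C^{\pi'}$ equals $\sum_t\xi_t$ on the support of $M$, where

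$$\xi_t=\big[c_t-c'_t+V_{t+1}(I_{t+1})-V_{t+1}(I'_{t+1})\big]-\big[V_t(I_t)-V_t(I'_t)\big].$$

The Bellman equality for $\pi$ and the Bellman inequality for $\pi'$ give $\mathbb E_M[\xi_t\mid X_{<t}]\le0$. The second bracket is determined by $X_{<t}$, and the first lies in $[-\Gamma,\Gamma]$ by Step 1. Hoeffding's lemma, applied period by period, gives

$$\mathbb E_Me^{\lambda G}\le e^{\lambda^2\Gamma^2H/2}\qquad(\lambda>0).$$

**Step 3: Change of measure.** The function $F=M\exp(\lambda G-\lambda^2\Gamma^2H/2)$ has total mass at most one. On the support of $P$,

$$\lambda G=\log(P/M)+\log(F/P)+\lambda^2\Gamma^2H/2 .$$

Multiply by $g$ and use (12) to obtain $\lambda\,\mathbb E_P[gG]\le\kappa+1/e+\lambda^2\Gamma^2H/2$. Optimize over $\lambda$, and add $\mathbb E_P[(1-g)G]\le BH\,\mathbb E_P[1-g]$. ∎

A condition such as $p>0$ is needed for this lemma. Take $D=I_{\max}=1$, $I_1=I_{\min}=0$, no setup cost, and unit holding and backlog costs. Let $M$ put weight $1/(4H)$ on the all-zero path and the rest on the all-one path. Its optimal policy stocks a unit immediately. If true demand is always zero, the regret is $H$, although $\mathrm{KL}(P\|M)=\log(4H)$.

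**Comparison with smaller mixtures.** A bound on the total log-loss would be too weak, because rare paths can dominate it. We show instead that a likelihood maximizer can fall only slightly short of any much smaller mixture, even when its gains on other paths are ignored.

**Lemma 4** (Component Exchange)**.** *Under Assumption 1, let $M\in\mathcal M_K$ be a $\delta$-maximum-likelihood mixture. Then $M$ is positive on the support of $P$. If $L+1\le K$, every $M^\circ\in\mathcal M_L$ satisfies*

$$\mathbb E_P\log^+\frac{M^\circ}M\le\delta+\log6+\frac{2(L+1)}K\,H\log(D+1).$$

*Proof.* For each demand value, choose a law in $\mathcal Q$ that maximizes its probability. The average $\bar\nu$ of these $D+1$ laws lies in $\mathcal Q$, and $\nu\le(D+1)\bar\nu$ for all $\nu\in\mathcal Q$. With $U=\bar\nu^{\otimes H}$, both $P$ and $M$ are at most $(D+1)^HU$. In particular $\mathrm{KL}(P\|U)$ is finite, hence so is $\mathrm{KL}(P\|M)$. This gives positivity.

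Write $M=\sum_kw_kM_k$. The numbers $\mathbb E_P[w_kM_k/M]$ sum to one. Let $\mathcal R$ index the $L+1$ smallest, and put $b=\sum_{k\in\mathcal R}w_kM_k/M$. Then $\mathbb E_Pb\le(L+1)/K$. Replace these components by forming

$$M'=\tfrac13\sum_{k\notin\mathcal R}w_kM_k+\tfrac13M^\circ+cU\in\mathcal M_K,$$

where $c\ge1/3$ makes the total mass one. On the support of $P$,

$$3M'/M\ge(1-b)+M^\circ/M+(D+1)^{-H}.$$

Keep the second term if $M^\circ\ge M$. Otherwise keep the first if $b\le1/2$, and the third if $b>1/2$. In all cases,

$$\log(3M'/M)\ge\log^+(M^\circ/M)-\log2-\mathbf 1\{b>1/2\}\,H\log(D+1).$$

Take expectations, using $\mathbb E_P\log(M'/M)\le\delta$ and $P\{b>1/2\}\le2(L+1)/K$. ∎

### B.4 Proof of Theorem 2

Put $\theta=(e^{2u}\log(D+1)/K)^{1/3}$. Since regret is at most $BH$, we may assume $\theta\le1/5$. Let $L=\lceil e^{2u}/\theta\rceil$. Then $L\le1.2\,e^{2u}/\theta$, so

$$\frac{e^{2u}}L\le\theta,\qquad\frac{L\log(D+1)}K\le1.2\,\theta^2,\qquad L+1\le2L\le K. \tag{17}$$

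Run Algorithm 1. Each factor in (7) is an average of one-step conditional laws of $P$, because $O_t$ contains only periods before $t$. It therefore belongs to $\mathcal Q$.

Put $v_n=1/(n(n+1))$. Let $M_\omega\in\mathcal M_L$ mix the first $L$ listed components, or all of them if there are fewer, with weights proportional to $v_n$. On the event $N\le L$ we have $M_\omega(X)\ge v_NQ^{(N)}(X)$. Define

$$\Phi=\log\frac{P(X)}{v_NQ^{(N)}(X)}.$$

Lemma 2 gives $\mathbb E\Phi\le J+2\,\mathbb E\log N+\log2\le5J+3\log2$. Applying (12) to $F=\sum_nv_nQ^{(n)}$ for each $\omega$ gives $\mathbb E\Phi^-\le1/e$. Also,

$$\mathbf 1\{N\le L\}\log^+\frac{P(X)}{M(X)}\le\Phi^++\log^+\frac{M_\omega(X)}{M(X)}.$$

Lemma 4 bounds the mean of the last term for each $\omega$, since $\omega$ is independent of $X$. Thus Lemma 3 applies to $g(x)=\Pr\{N\le L\mid X=x\}$ with

$$\kappa+1/e\le5J+5+\delta+\frac{4L}KH\log(D+1),$$

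where we used $3\log2+2/e+\log6<5$. Lemma 2 gives $\mathbb E_P[1-g]\le2\tau(u)+\theta$. By (17),

$$\operatorname{Reg}(P,M)\le\Gamma\sqrt{10H(J+1+\delta)}+\sqrt{9.6}\,\Gamma H\theta+BH(2\tau(u)+\theta).$$

This implies (9), because $B\le\Gamma$ and $\sqrt{9.6}+1<5$.

For (10), inequality (12) gives $\mathbb E[\iota_A(X)^-]\le1/e$, so $\tau(u)\le(J+1)/u$. Take $u=\frac14\log K$ and use $K^{-1/6}\le6/(e\log K)$. ∎

### B.5 Proof of Theorem 3

We use Warren's bound [20] in the form given in [21]: $n_0$ real polynomials of degree at most $d$ in $v\le n_0$ variables have at most $(8edn_0/v)^v$ sign patterns in $\{-,0,+\}^{n_0}$.

**Step 1: Reduction to bit prediction.** Write demand as $D-1+x_t$ with $x_t\in\{0,1\}$. Inventory before ordering never exceeds one. Both levels $y_t=D-1+a_t$, $a_t\in\{0,1\}$, are therefore always available, at cost $c_{\text{setup}}+\mathbf 1\{a_t\ne x_t\}$.

Ordering to a lower level costs more than $a_t=0$. So does not ordering, which costs at least $D-2+x_t$. Hence it is optimal, under any law on these paths, to choose the more likely next bit. In particular, an optimal policy for $M$ chooses $a_t^M=1$ exactly when

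$$\sum_kw_k\Big(\prod_{i<t}\nu_{k,i}(x_i)\Big)\big(2\nu_{k,t}(1)-1\big)>0. \tag{18}$$

We bound the regret of this policy, so the result does not rely on adversarial tie-breaking.

**Step 2: The demand laws.** Let $m=\lceil2\log_2K\rceil+12$ and $n=H-m-1$. The range of $K$ gives

$$n\ge H/2,\qquad m\le22\log K,\qquad224Km\le2^m. \tag{19}$$

The last inequality follows from $K\le2^{m/2-6}$ and $3.5m\le2^{m/2}$ for $m\ge12$.

Fix $\eta\in(0,1]$, $\beta\in(0,1/4]$, and a table of bits $f_t(s)$ indexed by $s\in\{0,1\}^m$ and $t>m+1$. Define $P_f$ as follows.

- The first bit equals one with probability $\eta$.
- The next $m$ bits form an independent uniform word $s$.
- Given these bits, the last $n$ bits are independent. They are fair if $x_1=0$. If $x_1=1$, then $x_t=f_t(s)$ with probability $1/2+\beta$.

When $x_1=1$, each choice $a_t\ne f_t(s)$ adds $2\beta$ to the expected cost. No period contributes negative regret.

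**Step 3: A table that defeats every mixture.** Draw $f$ uniformly. For each word $s$, independently draw one path $x^s$ from $P_f(\cdot\mid x_1=1,s)$. Let $\Delta(M)$ count the pairs $(s,t)$ with $t>m+1$ and $a_t^M(x^s_{<t})\ne f_t(s)$. Conditional on all these paths, the entries of $f$ are independent, and each takes either value with probability at least $1/4$.

If $n\le2^{m+1}$, treat the last $n$ periods as one block. Otherwise divide them into consecutive blocks with lengths between $2^m$ and $2^{m+1}$. Consider a block of length $\ell$, with the paths fixed. Its $n_0=2^m\ell$ decisions are determined by the signs of polynomials of degree at most $3\ell$ in at most $3K\ell$ variables:

- With a single block, use the $K(H+1)$ parameters in (18), and note that $H+1\le3\ell$.
- With several blocks, let $t_0$ be the first period of the block. Treat the $K2^m$ numbers $w_k\prod_{i<t_0}\nu_{k,i}(x^s_i)$ as free variables, together with the block's $K\ell$ parameters $\nu_{k,t}(1)$.

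By Warren's bound with $v=3K\ell$, the number of decision patterns on the block is at most

$$(16e\cdot4^m)^{3K\ell}\le e^{6Km\ell}.$$

A fixed pattern has at least $n_0/4$ disagreements with $f$ in conditional expectation. By Hoeffding's inequality, it has at most $n_0/8$ with probability at most $e^{-n_0/32}$, which is at most $e^{-7Km\ell}$ by (19). So with probability at least $1/2$, every pattern has more than $n_0/8$ disagreements.

Summing over blocks gives $\mathbb E\min_M\Delta(M)\ge2^mn/16$. Some table $f$ therefore satisfies $\mathbb E[\Delta(M)\mid f]\ge2^mn/16$ for all $M\in\mathcal M_K$. For this table,

$$\operatorname{Reg}(P_f,M)\ge2\beta\eta\,\frac n{16}\ge\frac{\beta\eta H}{16}\qquad\text{for all }M\in\mathcal M_K. \tag{20}$$

**Step 4: Choice of parameters.** First take $\eta=1$ and $\beta=\frac14\sqrt{J_0/H}$. Apply Theorem 1(a) with constant $Y$, and compare $P_f$ with the product law in which $x_1=1$ and all other bits are fair. This gives

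$$J(P_f)\le\operatorname{TC}(X)\le n\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\beta)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le4\beta^2H\le J_0 .$$

The bound (20) becomes $\sqrt{HJ_0}/64$.

Next take $\beta=1/4$ and $\eta=\min\{1,J_0/(3m)\}$. Let $Y=s$ if $x_1=1$, and let $Y$ be a separate symbol otherwise. The periods are independent given $Y$, so Theorem 1(a) gives

$$J(P_f)\le\operatorname{Ent}(Y)\le(1+\eta m)\log2\le\tfrac43J_0\log2\le J_0 .$$

By (19), the bound (20) is now at least $\frac1{64}\min\{H,HJ_0/(66\log K)\}$. Taking the law with the larger bound completes the proof. ∎
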